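# Pulsing Against Steady Competitors: Quadratic Cost Is the Threshold in the Targeted Advertising Duopoly

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that advertises separately to uncommitted consumers and to its competitors' customers can also time the two campaigns. In this work we ask whether timing can raise average market share in the targeted advertising model of Fletcher and Howell, when competitors hold their efforts constant and there is no discounting. With quadratic expenditures, no schedule does better in the long run than constant advertising with the same average expenditure on each audience. This is proved for every duopoly, and for every oligopoly whose competitors either are all nontargeted or share one cancellation rate. The exponent two is sharp. If expenditure is the $p$th power of effort, $1\le p<2$, and peak spending on each audience is at most $K$ times its mean, the supremum of the gain from pulsing over these markets is exactly $K^{2/p-1}$. With three audiences, or three product tiers, the gain is unbounded even for quadratic expenditures.

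## 1. Introduction

Customer data allows a firm to run one campaign toward consumers who have no supplier and another toward the customers of its competitors. The two campaigns interact. A customer won from a competitor is worth more if she can be recovered after she cancels, and a recovery campaign is worth more when there are many customers to recover. A firm may therefore wish to concentrate both campaigns in the same periods, or to run them in sequence, instead of spending at an even rate.

Fletcher and Howell [4] introduced an oligopoly model with these two campaigns and with sales decay through cancellation. Following a common convention, they take expenditure to be the square of effort. For a fixed budget they study the allocation that maximizes the current growth of sales and the constant allocation that maximizes steady state share. They do not ask whether a varying schedule with the same average cost can beat the best steady state. That question is the subject of this work.

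The comparison of even and pulsed advertising goes back to Sasieni [15], who showed that diminishing returns favor even spending in a model with one state variable; see also Hartl [7]. Pulsing has since been obtained from S-shaped response [3, 9], fixed and pulsing costs [6], wearout [11], and word of mouth [2]. Freimer and Horsky [5] obtain it under diminishing returns in a different three-state Markov model of a duopoly. Naik and Raman [12] study a multiplicative synergy between two media, which they include in the response function. In the model of [4] such a synergy arises from the movement of customers alone.

In control theory the same comparison is called the gain of entrainment. Katz et al. [8] show that for Markov chains this gain vanishes to first order at constant rates. Sadeghi et al. [14] exclude a gain from switching for a system with a scalar bottleneck, and Massas and Margaliot [10] exclude any gain in the ribosome flow model. Colaneri et al. [1] prove convexity of the cost for positive systems whose diagonal entries are controlled. In the targeted duopoly, that convexity applies when the competitor has the larger cancellation rate and attracts uncommitted consumers at least as fast as it attracts the firm's customers.

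These results do not decide the general duopoly, where average share need not be concave in the efforts. We show that it is nevertheless bounded by the steady state share at the *root-mean-square* efforts. The bound holds for schedules of any amplitude and frequency, so even spending is optimal under quadratic cost. No smaller exponent gives this guarantee.

Throughout, competitors use constant efforts and payoffs are undiscounted time averages. Section 3 proves the bound for any number of nontargeted competitors. Section 4 proves it for targeted competitors with a common cancellation rate, which includes every duopoly. Section 5 derives the consequences for a fixed budget. The case of several competitors that both target and have different cancellation rates is not settled here. Table 1 compares this work with the closest earlier results.

**Table 1. Related results**

| Work | Setting | Result on time-varying policies |
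|---|---|---|
| Sasieni [15] | One state, one campaign | Even spending is optimal under diminishing returns |
| Colaneri et al. [1] | Positive systems, diagonal control | The cost is convex in the control |
| Katz et al. [8] | Markov chains | No first-order gain |
| Massas and Margaliot [10] | Ribosome flow model | No gain at equal mean rates |
| Fletcher and Howell [4] | Two audiences | No long-run comparison with constant policies |
| This work | Two audiences; markets of Sections 3 and 4 | No gain in any such market if and only if $p\ge2$; exact largest gain for $1\le p<2$ |

## 2. The Targeted Advertising Model

Consider $n\ge2$ firms with market shares $x_k(t)$, and let $\varepsilon=1-\sum_kx_k$ be the market potential. Firm $k$ directs effort $u_k\ge0$ toward its competitors' customers and effort $v_k\ge0$ toward the market potential. The corresponding effectiveness to effort ratios are $\rho_k,\sigma_k>0$, and the cancellation rate is $c_k\ge0$. With $a_k=\rho_ku_k$ and $b_k=\sigma_kv_k$, the model of [4] is

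$$
\dot x_k=\underbrace{b_k\varepsilon}_{\text{recruited}}+\underbrace{a_k\sum_{j\ne k}x_j}_{\text{won from others}}-\underbrace{x_k\Big(c_k+\sum_{j\ne k}a_j\Big)}_{\text{lost}}. \tag{2.1}
$$

Firm $k$ is *nontargeted* if $a_k=b_k$.

Firm 1 chooses a *schedule* $a(t)=a_1(t)$, $b(t)=b_1(t)$, which may be any pair of nonnegative, locally square integrable functions. All other rates are constant. We write $A=\sum_{k\ge2}a_k$ and $B=\sum_{k\ge2}b_k$, and we assume throughout that

$$
\delta=\min_kc_k+\sum_{k\ge2}\min(a_k,b_k)>0 .
$$

This holds if all cancellation rates are positive, or if some competitor advertises to both audiences.

### 2.1. Periodic Solutions and Steady States

**Lemma 2.1.** *Under any schedule, the total variation distance between two solutions $(\varepsilon,x_1,\dots,x_n)$ at time $t$ is at most $e^{-\delta t}$ times its initial value.*

*Proof.* Equation (2.1) is the forward equation of a Markov chain. From every other state, the chain jumps to the market potential at rate at least $\min_kc_k$, and to competitor $k$ at rate at least $\min(a_k,b_k)$. Its generator therefore has the form $Q(t)+\delta(\mathbf 1\nu-I)$, where $Q(t)$ is a generator and $\nu$ is a probability vector. The difference $\eta$ of two solutions has sum zero, so $\dot\eta=\eta Q(t)-\delta\eta$. Evolution under $Q(t)$ does not increase the $\ell^1$ norm. ∎

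Thus a $T$-periodic schedule has a unique $T$-periodic solution. As the fixed point of a contraction, this solution depends continuously on the constants and on the schedule in $L^1[0,T]$. For a constant schedule it is a steady state, and we denote firm 1's steady state share by $X(a,b)$.

Lemma 2.1 also describes *slow alternation*. Suppose two constant schedules are used for fixed fractions of each period. As the period tends to infinity, the average share tends to the corresponding weighted average of the two steady state shares.

### 2.2. Time Averages

We regard functions on $[0,T]$ as random variables, with $t$ uniformly distributed. Thus $Ef=\frac1T\int_0^Tf\,dt$ and $\|f\|=(Ef^2)^{1/2}$. The inequality to be proved is that the periodic solution satisfies

$$
Ex_1\le X(\|a\|,\|b\|). \tag{2.2}
$$

Under quadratic cost, the constant schedule on the right spends the same average amount on each audience as the given schedule. Any schedule on $[0,T]$ can be extended periodically. Hence (2.2) and Lemma 2.1 give, for every initial state and every horizon,

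$$
\frac1T\int_0^Tx_1\,dt\le X(\|a\|,\|b\|)+\frac1{\delta T}. \tag{2.3}
$$

By continuity, it suffices to prove (2.2) for continuous, strictly positive periodic schedules. We assume this in the proofs of Sections 3 and 4. The following standard observation, which underlies the one-state theory, will be applied to several different scalar quantities.

**Lemma 2.2.** *If $z$ is a continuously differentiable $T$-periodic function, then $E[\dot z\mid z]=0$.*

*Proof.* For continuous $\varphi$, the function $\varphi(z)\dot z$ is the derivative of a periodic function, so its mean is zero. Continuous test functions determine the conditional expectation. ∎

## 3. Even Advertising Against Nontargeted Competitors

When the competitors are nontargeted, the effects of firm 1's two campaigns can be separated. They then interact only through products of two factors.

**Theorem 3.1.** *If $a_k=b_k$ for all $k\ge2$, then (2.2) and (2.3) hold for every schedule.*

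*Proof.* Let $d_k=c_k+A$, which is positive because $\delta>0$. For $k\ge2$ let $\pi_k=a_k/d_k$, so that $\sum_{k\ge2}\pi_k\le1$. From (2.1),

$$
\dot x_k=a_k-(d_k+a)x_k\quad(k\ge2),\qquad
\dot\varepsilon=c_1+\sum_{k\ge2}(c_k-c_1)x_k-(d_1+b)\varepsilon .
$$

Let $z_k$ and $w$ be the periodic solutions of

$$
\dot z_k=d_k-(d_k+a)z_k,\qquad -\dot w=d_1-(d_1+b)w .
$$

Then $x_k=\pi_kz_k$. Averaging the derivative of $w\varepsilon$ and using $1-x_1=\varepsilon+\sum_{k\ge2}x_k$ gives

$$
d_1(1-Ex_1)=c_1Ew+\sum_{k\ge2}\pi_k\big(d_1Ez_k+(c_k-c_1)E[wz_k]\big). \tag{3.1}
$$

Each of $z_k$ and $w$ solves an equation $\pm\dot z=d-(d+r)z$. By Lemma 2.2, $z=d/(d+\hat r)$ with $\hat r=E[r\mid z]$, and $\|\hat r\|\le\|r\|$. Put $z^*=d/(d+\|r\|)$. The function $\log z$ is convex and decreasing in $\hat r$. The function $(1-z)^2$ is concave and increasing in $\hat r^2$, since its derivative in that variable is $d/(d+\hat r)^3$. Jensen's inequality gives

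$$
E\log z\ge\log z^*,\qquad \|1-z\|\le1-z^* .
$$

By Jensen's inequality and the Cauchy–Schwarz inequality, it follows that

$$
\begin{gathered}
Ew\ge w^*,\qquad Ez_k\ge z_k^*,\qquad E[wz_k]\ge w^*z_k^*,\\
E[(1-w)(1-z_k)]\le(1-w^*)(1-z_k^*).
\end{gathered} \tag{3.2}
$$

For each $k$ with $c_k<c_1$, substitute

$$
-wz_k=1-w-z_k-(1-w)(1-z_k)
$$

in (3.1). The coefficient of $Ez_k$ becomes $\pi_kd_k\ge0$. The total coefficient of $Ew$ becomes $c_1-\sum_{c_k<c_1}\pi_k(c_1-c_k)$, which is also nonnegative. By (3.2), every term is now at least its value at $w=w^*$, $z_k=z_k^*$. By (3.1) for the constant schedule $(\|a\|,\|b\|)$, these values sum to $d_1(1-X(\|a\|,\|b\|))$. ∎

## 4. Even Advertising Against Targeted Competitors

When a competitor targets, its share depends on both of firm 1's campaigns, and the separation used above is lost. We first treat a reduced system in which consumers move between the two audiences in only one direction. The general case will follow by a change of variables.

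### 4.1. A Reduced System

We need the following inequality.

**Lemma 4.1.** *Let $G\ge1$. Let $r$ and $s$ be bounded nonnegative random variables with $\|r\|\le1$, and let $\hat r=E[r\mid\mathcal F]$ for some $\sigma$-field $\mathcal F$. Then*

$$
(2G-1)E[\hat r(1+s)]\le G^2+E[sr+s^2\hat r].
$$

*Proof.* With $S=G-1$ we have

$$
(2G-1)\hat r(1+s)-sr-s^2\hat r=G^2\hat r+D,\qquad D=s(\hat r-r)-\hat r(s-S)^2 .
$$

Let $\Omega=\{\hat r\ge1/(2G^2)\}$, which belongs to $\mathcal F$. On $\Omega$, completing the square in $s-S$ gives

$$
D\le S(\hat r-r)+\frac{(r-\hat r)^2}{4\hat r}\le S(\hat r-r)+\frac{G^2}2(r-\hat r)^2 .
$$

The term $S(\hat r-r)$ has integral zero over $\Omega$. Outside $\Omega$ we use $sr\ge0$ to obtain

$$
D\le\hat r\big(s-(s-S)^2\big)\le\frac{G-3/4}{2G^2}\le\frac{(G^2-1/2)^2}{2G^2}\le\frac{G^2}2(1-\hat r)^2 .
$$

The third inequality holds because $(G^2-\frac12)^2\ge(G-\frac12)^2=G-\frac34+(G-1)^2$. Consequently

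$$
E[G^2\hat r+D]\le\frac{G^2}2E\big[2\hat r+(1-\hat r)^2+(r-\hat r)^2\big]=\frac{G^2}2(1+Er^2)\le G^2 .\qquad∎
$$

For constants $q_1,q_2,m>0$, the reduced system is

$$
\dot y_1=q_1x-(m+r_1)y_1,\qquad \dot y_2=q_2x+my_1-r_2y_2,\qquad x=1-y_1-y_2. \tag{4.1}
$$

Here $x$ is the firm's share, $y_1$ and $y_2$ are the two audiences, and $r_i(t)$ is the rate at which the firm wins audience $i$. For $r,g>0$ define

$$
\Phi(r,g)=\Big(1+\frac{q_2}r+\frac{q_1}g\Big)^{-1}.
$$

This function is increasing in both arguments. It is also concave, being one third of the harmonic mean of $1$, $r/q_2$ and $g/q_1$. For constant rates $r_i=R_i$, the steady state share is

$$
\Phi(R_2,G),\qquad G=\frac{R_2(R_1+m)}{R_2+m}.
$$

**Lemma 4.2.** *Let $r_1,r_2$ be continuous, positive and $T$-periodic, with $\|r_i\|\le R_i$. Then the periodic solution of (4.1) satisfies $Ex\le\Phi(R_2,G)$.*

*Proof.* The chain is irreducible, so $x,y_1,y_2>0$. Rescale time so that $R_2=1$. Then

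$$
G=\frac{R_1+m}{1+m},\qquad R_1=G+m(G-1). \tag{4.2}
$$

It suffices to find positive random variables $r$ and $g$ with

$$
Ex\le E\,\Phi(r,g),\qquad Er\le1,\qquad Eg\le G, \tag{4.3}
$$

because Jensen's inequality then gives the result. The construction depends on the size of $R_1$.

**Case 1:** ($R_1\le2G$) Let $\hat x$, $\hat y_2$ and $\hat r_1$ denote conditional expectations given $y_1$. Lemma 2.2 gives $(m+\hat r_1)y_1=q_1\hat x$. Define

$$
r=\frac{q_2\hat x+my_1}{\hat y_2},\qquad g=\frac{r(\hat r_1+m)}{r+m}.
$$

The identity $\hat x+y_1+\hat y_2=1$ becomes $\hat x=\Phi(r,g)$. This gives the first condition in (4.3).

For fixed $y_1$, the expression

$$
\frac{q_2x+my_1}{y_2}=\frac{q_2(1-y_1)+my_1}{y_2}-q_2
$$

is convex in $y_2$. Its mean is $Er_2$, since $E[\dot y_2/y_2]=0$. Conditional Jensen's inequality therefore gives $Er\le Er_2\le1$.

For the third condition, put $F=(1+m)r/(r+m)$, so that $(1+m)g=(\hat r_1+m)F$. Since $F-1=m(r-1)/(r+m)$, we have

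$$
\frac{m(r-1)}{1+m}=F-1+\frac{r+m}{m(1+m)}(F-1)^2\ge F-1+\frac{(F-1)^2}{1+m}. \tag{4.4}
$$

Also $E[\hat r_1F]\le R_1\|F\|\le\frac12R_1E[1+F^2]$. Using (4.2), then $R_1\le2G$ and (4.4), we obtain

$$
Eg\le G+E\Big[G(F-1)+\frac{R_1(F-1)^2}{2(1+m)}\Big]\le G+\frac{Gm}{1+m}E[r-1]\le G .
$$

**Case 2:** ($R_1>2G$) Put $S=G-1$. By (4.2), $mS>G$. Hence $S>0$ and $R_1=G+mS<2mS$.

Consider the backward system

$$
\begin{aligned}
-\dot h_1&=\omega+m(h_2-h_1)-r_1h_1,\\
-\dot h_2&=\omega-r_2h_2,\\
\omega&=1-q_1\min(h_1,h_2)-q_2h_2 .
\end{aligned} \tag{4.5}
$$

With $h_1$ in place of the minimum, this is the costate system, and $h_i$ is the value of winning a member of audience $i$. The minimum is introduced to keep these values positive.

In reversed time, (4.5) leaves the rectangle

$$
0\le h_1\le\frac1{q_2}+\frac1m,\qquad 0\le h_2\le\frac1{q_2}
$$

invariant. Indeed, the first right-hand side equals $1-q_2h_2+mh_2>0$ when $h_1=0$, and it is negative when $h_1=1/q_2+1/m$. The second equals $1$ when $h_2=0$, and it is negative when $h_2=1/q_2$. The vector field is Lipschitz in $(h_1,h_2)$, so Brouwer's theorem applied to the period map gives a periodic solution. This solution is continuously differentiable. Neither coordinate can vanish, since a zero would be a minimum with nonzero derivative.

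From (4.1) and (4.5),

$$
\frac d{dt}(y_1h_1+y_2h_2)=x(q_1h_1+q_2h_2)-(1-x)\omega\ge x(1-\omega)-(1-x)\omega=x-\omega .
$$

Therefore $Ex\le E\omega$.

Next define

$$
\theta=\frac{h_2}{h_1},\qquad s=\max(\theta-1,0),\qquad
\psi=\frac{\omega}{h_2}=\frac1{h_2}-q_2-\frac{q_1}{1+s}.
$$

Let $\hat r=E[r_2\mid h_2]$, and define $\tilde s\ge0$ by $(1+\tilde s)^{-1}=E[(1+s)^{-1}\mid h_2]$. Since $-\dot h_2/h_2=\psi-r_2$, Lemma 2.2 gives

$$
\hat r=E[\psi\mid h_2]=\frac1{h_2}-q_2-\frac{q_1}{1+\tilde s}. \tag{4.6}
$$

It follows that

$$
E[\omega\mid h_2]=h_2\hat r=\Phi\big(\hat r,\hat r(1+\tilde s)\big).
$$

Thus $r=\hat r$ and $g=\hat r(1+\tilde s)$ satisfy the first two conditions in (4.3). By Jensen's inequality $\tilde s\le E[s\mid h_2]$, so it remains to prove

$$
E[\hat r(1+s)]\le G. \tag{4.7}
$$

If $\|s\|\le S$, then (4.7) follows from the Cauchy–Schwarz inequality. Suppose that $\|s\|>S$. By (4.5),

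$$
-\dot\theta/\theta=r_1-r_2-(\theta-1)(m+\psi).
$$

Multiplying by $s$, which is a function of $\theta$, and averaging gives

$$
E[s(r_1-r_2)]=m\|s\|^2+E[s^2\psi]. \tag{4.8}
$$

By (4.6), $\psi-\hat r$ has the same sign as $s-\tilde s$, and it has conditional mean zero given $h_2$. Hence

$$
E[s^2(\psi-\hat r)]=E[(s^2-\tilde s^2)(\psi-\hat r)]\ge0 .
$$

Combining this with (4.8), we find

$$
E[sr_2+s^2\hat r]\le R_1\|s\|-m\|s\|^2\le R_1S-mS^2=GS .
$$

The second inequality holds because $\|s\|>S>R_1/(2m)$. Lemma 4.1, applied to $r_2$ and $s$, now gives

$$
(2G-1)E[\hat r(1+s)]\le G^2+GS=G(2G-1).
$$

This proves (4.7). ∎

### 4.2. Duopolies and Competitors with a Common Cancellation Rate

**Theorem 4.3.** *If $c_2=\dots=c_n=c$, then (2.2) and (2.3) hold for every schedule. In particular, they hold in every duopoly.*

*Proof.* Let $x=x_1$, $y_1=\varepsilon$ and $y_2=\sum_{k\ge2}x_k$. Set

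$$
(q_1,q_2)=(c_1,A),\qquad (m_1,m_2)=(c,B),\qquad (r_1,r_2)=(b,a).
$$

Summing (2.1) over the competitors gives, for $\{i,j\}=\{1,2\}$,

$$
\dot y_i=q_ix+m_iy_j-(m_j+r_i)y_i,\qquad x=1-y_1-y_2. \tag{4.9}
$$

By continuity we may assume that the four constants are positive and that $q_1m_2\ne q_2m_1$. Both (4.9) and the assertion are symmetric in the two indices, so we may also assume $q_1m_2>q_2m_1$. Let $y_i^*$ be the steady state for the constant rates $\|r_i\|$.

**Case 1:** ($q_1\le m_1$) Then $q_2<m_2$, so both numbers $\mu_i=m_i-q_i$ are nonnegative, and

$$
\dot y_i=q_i+\mu_iy_j-(q_i+m_j+r_i)y_i .
$$

This is the convex situation of [1], and we give a direct argument. Put $Y_i=\exp E\log y_i$. Dividing by $y_i$, averaging, and applying Jensen's inequality gives

$$
(q_i+m_j+\|r_i\|)Y_i\ge q_i+\mu_iY_j .
$$

The steady state satisfies these relations with equality. Let $\lambda=\min_iY_i/y_i^*$. At an index attaining the minimum,

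$$
\lambda(q_i+\mu_iy_j^*)\ge q_i+\lambda\mu_iy_j^*,
$$

so $\lambda\ge1$. Hence $Ey_i\ge Y_i\ge y_i^*$ for both $i$, which proves (2.2).

**Case 2:** ($q_1>m_1$) Write (4.9) as

$$
\dot y_i=q_i+(m_i-q_i)(y_1+y_2)-(m_1+m_2+r_i)y_i .
$$

Define the positive constants

$$
\beta=1-\frac{m_1}{q_1},\qquad \kappa=\frac{m_1(q_1+q_2)}{q_1},\qquad m=\frac{q_1m_2-q_2m_1}{q_1}.
$$

Replacing $(q_1,q_2,m_1,m_2,r_i)$ by $(\beta q_1,\beta q_2,0,m,r_i+\kappa)$ leaves the coefficients $m_i-q_i$ and $m_1+m_2+r_i$ unchanged. It multiplies the constant terms by $\beta$. Thus $(\beta y_1,\beta y_2)$ solves (4.1) with constants $\beta q_1,\beta q_2,m$ and rates $r_i+\kappa$.

Likewise, $(\beta y_1^*,\beta y_2^*)$ is the steady state of that system for the rates $R_i=\|r_i\|+\kappa$. Since $\|r_i+\kappa\|\le R_i$, Lemma 4.2 gives

$$
1-\beta E[y_1+y_2]\le1-\beta(y_1^*+y_2^*),
$$

which is (2.2). ∎

**Remark 4.4.** System (4.9) is the general three-state Markov chain in which only the two rates into one state vary with time. The theorem bounds the average occupation of that state by its stationary probability at the root-mean-square rates.

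## 5. Advertising Schedules Under a Fixed Budget

We now apply these bounds to a firm whose budget limits its average expenditure. Call a market *covered* if it satisfies the hypothesis of Theorem 3.1 or of Theorem 4.3. For a cost exponent $p\ge1$ and a budget $M>0$, the best steady state share is

$$
X_p(M)=\max\{X(\rho_1u,\sigma_1v):u,v\ge0,\ u^p+v^p\le M\}.
$$

### 5.1. Quadratic Expenditures

> **Question 1:** With quadratic expenditures, can a firm improve on its best constant allocation by saving money for bursts, or by rotating its budget between the audiences?

Inequality (2.3) answers this directly.

**Proposition 5.1.** *In a covered market, every schedule with $\frac1T\int_0^T(u_1^2+v_1^2)\,dt\le M$ satisfies*

$$
\frac1T\int_0^Tx_1\,dt\le X_2(M)+\frac1{\delta T}.
$$

The best steady state allocation against a nontargeted competitor, studied in [4, Section 4.2], is therefore optimal in the long run among all schedules. This includes schedules generated by feedback rules.

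The same bound applies when both duopolists optimize. Let firm $k$ choose any schedule whose average expenditure over $[0,T]$ has upper limit at most $M_k$ as $T\to\infty$. Let its payoff be the lower limit of its average share.

**Theorem 5.2.** *If $n=2$, $c_1,c_2>0$, and expenditures are quadratic, this game has a Nash equilibrium in constant schedules.*

*Proof.* Fix a constant schedule for the opponent. Applying (2.2) to slow alternation shows that a firm's steady state share is concave in its own expenditures $(u_k^2,v_k^2)$. The share is jointly continuous in both firms' expenditures, and these range over compact triangles. A game with compact convex strategy sets and continuous payoffs, each concave in the player's own strategy, has a pure equilibrium [13]. So the steady state game has one. By Proposition 5.1 and the continuity of $X_2(M)$ in $M$, no time-varying deviation improves on it. ∎

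### 5.2. The Largest Gain from Pulsing

> **Question 2:** How much can pulsing gain if returns to expenditure diminish more slowly than a square root?

Fix $K\ge1$. Consider periodic schedules that satisfy the peak constraints

$$
u_1^p\le K\,Eu_1^p,\qquad v_1^p\le K\,Ev_1^p,
$$

and have average expenditure $M=E[u_1^p+v_1^p]>0$. Let $\Gamma(p,K)$ be the supremum of $Ex_1/X_p(M)$ over these schedules and all covered markets, where $x_1$ is the periodic solution.

**Theorem 5.3.** *We have*

$$
\Gamma(p,K)=\begin{cases}K^{2/p-1},&1\le p<2,\\ 1,&p\ge2.\end{cases}
$$

*The supremum is unchanged if only duopolies with a nontargeted competitor are allowed.*

*Proof.* If $p\ge2$, the constant efforts $(\|u_1\|,\|v_1\|)$ cost at most $M$. Hence (2.2) gives $\Gamma\le1$, and the best constant schedule gives equality.

Let $p<2$. We first show that in a covered market

$$
X(\lambda a,\lambda b)\le\lambda^2X(a,b)\qquad(\lambda\ge1). \tag{5.1}
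$$

With a common cancellation rate $c$, the steady state of (4.9) is

$$
X=\frac{P}{P+(c_1+A)(c+B)+c_1a+Ab},\qquad P=ab+cb+Ba, \tag{5.2}
$$

as found in [4] for the duopoly. Under scaling, the numerator grows by at most $\lambda^2$ and the denominator does not decrease. With nontargeted competitors,

$$
X=\frac{b}{d_1+b}\big(1-Y(a)\big)+\frac{aY(a)}{d_1+b},\qquad Y(a)=\sum_{k\ge2}\frac{a_k}{d_k+a}.
$$

The functions $b/(d_1+b)$, $1-Y(a)$ and $aY(a)$ are nonnegative and concave, so each grows by a factor of at most $\lambda$. This proves (5.1).

Now take $\lambda^2=K^{2/p-1}$. The peak constraint gives $Eu_1^2\le\lambda^2(Eu_1^p)^{2/p}$, and similarly for $v_1$. The constant efforts $(\|u_1\|/\lambda,\|v_1\|/\lambda)$ therefore cost at most $M$. By (2.2) and (5.1), $Ex_1\le\lambda^2X_p(M)$.

For the lower bound, take the duopoly with

$$
a_2=b_2=1,\qquad c_1=N^2,\qquad c_2=0,\qquad \rho_1=1/N,\qquad \sigma_1=N .
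$$

At constant efforts $(u,v)$, formula (5.2) becomes

$$
X=\frac{uv+u/N}{uv+u/N+N^2+1+N(u+v)}. \tag{5.3}
$$

As $N\to\infty$, $N^2X\to uv$ uniformly on bounded sets, so $N^2X_p(2)\to1$. Now use $u=v=K^{1/p}$ for a fraction $1/K$ of each period, and no advertising otherwise. This schedule has $M=2$ and meets the peak constraints. Letting first the period and then $N$ tend to infinity gives $N^2Ex_1\to K^{2/p-1}$. ∎

For example, let $N=10$, $p=1$ and $M=2$ in (5.3). The best constant allocation is $(u,v)=(1.05,0.95)$, with a share of about $0.903\%$. Using $u=v=2$ for half of each long period gives an average share of about $1.446\%$, a gain of $60\%$ at the same cost.

The share (5.3) is concave in each effort separately, so the gain comes from their interaction. The firm in this example is small and its customers cancel quickly. It must both win customers from the competitor and recover them after cancellation, which makes its share nearly proportional to the product of the two efforts.

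### 5.3. Extension to Three Audiences or Three Tiers

Fletcher and Howell propose, as further work, allowing a different effort toward each competitor. With two competitors this gives firm 1 three audiences, each with its own effectiveness ratio. They also formulate a model for a single firm with product tiers [4, Section 4.3]:

$$
\dot s_k=\sigma_kv\,\varepsilon+\rho_ku_k\sum_{j>k}s_j-s_k\Big(c_k+\sum_{j<k}\rho_ju_j\Big),\qquad \varepsilon=1-\sum_ks_k. \tag{5.4}
$$

With three tiers the efforts are $v,u_1,u_2$, and the firm's total share is $s_1+s_2+s_3$. We allow $\sigma_k=0$ for a tier that is reached only by upgrading.

> **Question 3:** Do quadratic expenditures still guarantee that even spending is optimal when there are three campaigns?

**Theorem 5.4.** *Let expenditure be the sum of the squares of the three efforts. For every $L>0$, each of the following settings contains a market in which a periodic schedule earns more than $L$ times the average share of every constant schedule within the same budget:*

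*(a) three firms, where the two competitors have a common cancellation rate and firm 1 addresses their customers separately;*

*(b) the model (5.4) with three tiers.*

*Proof.* In both settings we find markets in which the suitably scaled steady state share converges to the product of the three efforts, uniformly on bounded sets.

For (a), take $c_1=N^4$, $(a_2,b_2)=(0,N^2)$, $(a_3,b_3)=(1,0)$, and for the moment $c_2=c_3=0$. Let efforts $e_0,e_2,e_3$ win uncommitted consumers, customers of firm 2 and customers of firm 3 at the rates $N^3e_0$, $Ne_2$ and $e_3/N$. The steady state is unique, since firm 3 can be reached from every state. It satisfies

$$
Nx_1=(e_0+1/N)\,\varepsilon,\qquad N\varepsilon=(e_2+1/N)\,x_2,\qquad N(x_1+x_2)=e_3x_3 .
$$

Hence $x_3\to1$ and $N^3x_1\to e_0e_2e_3$, uniformly for bounded efforts.

For (b), take $\sigma_1=\sigma_2=0$, $\sigma_3=\rho_1=1$, $\rho_2=N^2$ and $(c_1,c_2,c_3)=(1/N,N,N^3)$. The steady state satisfies

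$$
s_3=\frac{v\varepsilon}{N^3+N^2u_2+u_1},\qquad s_2=\frac{N^2u_2s_3}{N+u_1},\qquad s_1=Nu_1(s_2+s_3).
$$

Hence $\varepsilon\to1$ and $N(s_1+s_2+s_3)\to vu_1u_2$, again uniformly.

With budget 3, the product of three constant efforts is at most 1. Setting all three equal to $\sqrt K$ for a fraction $1/K$ of the time, and to zero otherwise, has the same average cost. The average product is then $\sqrt K$. Choose $K>\max(1,L^2)$ and then $N$ large. The weighted average of the two steady state shares now exceeds $L$ times the best constant share.

In (a), this strict inequality persists for small $c_2=c_3>0$, because the unique steady state depends continuously on the rates. All cancellation rates are then positive in both settings, so the proof of Lemma 2.1 applies. Slow alternation completes the argument. ∎

In setting (a), Theorem 4.3 shows that even spending is optimal as long as firm 1 wins customers from both competitors at one common rate. The incentive to pulse appears when it can address them separately.

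## 6. Summary

Time-varying and constant advertising were compared in the targeted model, for undiscounted average share and constant competing efforts. The analysis leads to the following conclusions:

- With quadratic expenditures, even spending is optimal in the long run in every duopoly. The same holds against any number of competitors that are all nontargeted or have a common cancellation rate.
- Two is the smallest cost exponent with this property. For $1\le p<2$, the supremum of the gain in these markets at peak-to-mean spending ratio $K$ is $K^{2/p-1}$.
- With three separately addressed audiences, or three product tiers, quadratic expenditures place no bound on the gain from pulsing.

The following problems remain open:

- Deciding whether (2.2) holds when several competitors both target and have different cancellation rates.
- Finding the critical cost exponent for three or more audiences.
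- Determining whether profit-maximizing schedules can cycle under quadratic cost and a positive discount rate.
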